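# A Second-Order Global Convergence Theory for SLP Trust-Region Algorithms with Random Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequential linear programming (SLP) trust-region algorithm, with feasible iterates, for minimizing a twice continuously differentiable function subject to equality constraints. The trust region is polyhedral, so sign descent and greedy coordinate descent are special cases. We make one change to the usual scheme: the radius is contracted by a uniform random factor instead of a fixed one. For linear constraints and an arbitrary polyhedral norm, we prove that a nondegenerate saddle point is almost surely not an accumulation point, for every starting point outside an explicit finite union of hyperplanes through it. For analytic constraints of constant rank, with feasibility restored by an analytic retraction, the same conclusion holds for almost every starting point and almost every choice of the weights in the norm. In both cases, if the level sets are compact and the Karush-Kuhn-Tucker points are nondegenerate, the iterates converge almost surely to a strict local minimizer. The algorithm evaluates no second derivative, needs no Lipschitz constant, and never perturbs the search direction. If the radius is halved instead, the conclusion is false.

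**Key Words:** SLP, Trust-Region, Polyhedral Norm, Equality Constrained, Saddle Point, Global Convergence, Local Uniform Escape.

**AMS subject classifications.** 65K05, 90C30, 90C55

## 1. Introduction

We are concerned with the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. We write $M$ for its feasible set and $l(x,\lambda)=f(x)+\lambda^Th(x)$ for its Lagrangian. At a feasible point $x$, an SLP algorithm obtains a trial step from

$$(TRLP)\qquad \text{minimize } \nabla f(x)^Ts\quad\text{subject to}\quad \nabla h(x)^Ts=0,\quad \|s\|\le\delta,$$

where the norm is polyhedral. Without constraints, the $\ell_\infty$ norm gives sign descent and the $\ell_1$ norm gives greedy coordinate descent.

SLP goes back to Griffith and Stewart (1961)[7]. Convergence theories were given by Zhang, Kim, and Lasdon (1985)[18] and by Byrd, Gould, Nocedal, and Waltz (2005)[2]. Our starting point is El Hallabi (1994)[6], who combines the relaxed subproblem of Vardi (1985)[15] with general norms and restarts each iteration from a radius bounded away from zero. All these theories aim at Karush-Kuhn-Tucker (KKT) points. They do not say whether the point reached is a minimizer.

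Guarantees of second order have been obtained in three ways.

- One can put the Hessian in the model, as in Byrd, Schnabel, and Shultz (1987)[3]. The subproblem is then no longer a linear program.
- One can add noise to the direction, as in Pemantle (1990)[14] and Jin et al. (2017)[8].
- One can apply a stable manifold theorem, as in Lee et al. (2019)[10] and Muşat and Boumal (2025)[12], (2026)[13]. This needs a regular iteration map, and step sizes that are prescribed or that become constant.

Closest in spirit to our work is Chen, Li, and Lu (2023)[4]. They prove saddle avoidance for coordinate descent when both the coordinate and the step size are drawn at random, by linearizing the iteration at the saddle point.

None of these arguments applies to SLP. The solution of (TRLP) is a discontinuous function of $x$, with discontinuities in every neighborhood of the saddle point, so there is no linearization. The difficulty is real. In Appendix A we give a quadratic program on which SLP, with the radius halved until the step is accepted, converges to a nondegenerate saddle point from an open set of starting points.

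In this paper we prove that it suffices to replace the factor $1/2$ by a uniform random number. The direction remains a deterministic vertex solution of the linear program.

- For linear constraints the result holds in every polyhedral norm. The only starting points that can lead to a nondegenerate saddle point $x_*$ are those for which $x_0-x_*$ lies in a hyperplane spanned by vertices of the trust region (Theorem 5.2).
- For nonlinear analytic constraints of constant rank, it holds for almost every starting point and almost every choice of the weights in the norm (Theorem 5.3).
- With compact level sets and nondegenerate KKT points, the whole sequence then converges almost surely to a strict local minimizer (Theorem 5.4).

To our knowledge, these are the first results of this kind for a method whose directions are unperturbed vertex solutions of (TRLP).

We keep the iterates feasible, as in Wright and Tenny (2004)[16] and Kiessling et al. (2022)[9]. We also assume constant rank. The consistency of the linearized constraints assumed in [6] cannot replace a condition of this kind: the problem of minimizing $x_1$ subject to $x_1^2=0$ has consistent linearizations everywhere and no KKT point.

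In Section 2 we describe the subproblem. In Section 3 we study the continuous-time limit of the method near a saddle point. In Section 4 we define the algorithm. In Section 5 we establish a property that we call *local uniform escape*, and derive the convergence theorems from it. Section 6 contains concluding remarks. The classical theorems that we use are stated in Appendix B.

## 2. The Linear Programming Subproblem

We write $|\cdot|$ for the Euclidean norm. Every polyhedral norm has the form

$$\|s\|=\max_{1\le j\le J}\frac{|a_j^Ts|}{w_j},$$

where the $a_j$ span $\mathbb R^n$ and the *weights* $w_j$ are positive. For the usual box, the $a_j$ are the coordinate vectors and the $w_j$ are the relative move limits. We fix $\Delta>0$ and make the following hypotheses throughout.

**H.1)** The function $f$ is twice continuously differentiable.

**H.2)** The map $h$ is real analytic, and $\nabla h$ has constant rank near $M$. Thus $M$ is an analytic manifold with tangent spaces $T_x=\ker\nabla h(x)^T$. Its dimension is $d\ge1$.

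**H.3)** We are given a retraction $R$, that is, a map into $M$ with $R(x,0)=x$ and $\partial_sR(x,0)=\mathrm{id}$. It is analytic on an open subset of the tangent bundle containing all $(x,s)$ with $\|s\|\le\Delta$. If $h$ is affine, then $R(x,s)=x+s$.

If $M$ is compact and $\Delta$ is small, the projection of $x+s$ onto $M$ satisfies H.3.

For $x\in M$, set

$$P(x)=\{v\in T_x:\|v\|\le1\},\qquad \chi(x)=\max_{v\in P(x)}-\nabla f(x)^Tv. \tag{2.1}$$

The polytope $P(x)$ depends continuously on $x$. Hence $\chi$ is continuous, and it vanishes exactly at the KKT points. The solutions of (TRLP) are the vectors $\delta v$ with $v$ optimal in (2.1).

**DEFINITION 2.1.** *A KKT point $x_*$, with multiplier $\lambda_*$, is* nondegenerate *if the restriction $H$ of $\nabla^2_{xx}l(x_*,\lambda_*)$ to $T_{x_*}$ is nonsingular. If in addition $H$ has a negative eigenvalue, $x_*$ is a* nondegenerate saddle point.

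Nondegenerate KKT points are isolated, so there are at most countably many.

A *basis* at $x$ is a set $I$ of $d$ indices, each with a sign, such that the functionals $\pm a_j$, $j\in I$, are independent on $T_x$. Let $b_{I,j}(x)$, $j\in I$, be the dual basis of $T_x$, and set

$$v_I(x)=\sum_{j\in I}w_j\,b_{I,j}(x),\qquad m_{I,j}(x)=-\nabla f(x)^Tb_{I,j}(x).$$

On the open set where $I$ is a basis, $v_I$ is analytic and the multipliers $m_{I,j}$ are $C^1$. Every vertex of $P(x)$ is some $v_I(x)$. The next proposition is needed only for nonlinear constraints.

**PROPOSITION 2.1.** *For almost every $w$, the following hold at every nondegenerate KKT point $x_*$.*

*(G1) The constraints active at any point of $P(x_*)$ are linearly independent on $T_{x_*}$.*

*(G2) $b_{I,j}(x_*)^THv_{I'}(x_*)\ne0$ for all bases $I,I'$ at $x_*$ and all $j\in I$.*

*Proof.* If dependent constraints are simultaneously active, then $w$ satisfies a nontrivial linear equation. The expression in (G2) is the linear form $\sum_{i\in I'}w_i\,b_{I,j}^THb_{I',i}$. This form is nontrivial because $H$ is nonsingular and the $b_{I',i}$ span $T_{x_*}$. We therefore exclude finitely many hyperplanes for each of countably many points. □

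Assume (G1), and let $\mathcal I$ be the set of bases of the vertices of $P(x_*)$. For $x$ near $x_*$, compactness shows that constraints simultaneously active in $P(x)$ are also simultaneously active in $P(x_*)$. So the vertices of $P(x)$ are the $v_I(x)$, $I\in\mathcal I$, and exactly the constraints in $I$ are active at $v_I(x)$.

Such a vertex is optimal if and only if all its multipliers are nonnegative. It is the only solution if they are all positive. Let $\mathcal M$ be the finite family of the functions $m_{I,j}$, $I\in\mathcal I$. We conclude that

$$\text{where no function of $\mathcal M$ vanishes, their signs determine the optimal basis.} \tag{2.2}$$

## 3. Characterization of the Stable Set in Continuous Time

Let $H$ be a nonsingular symmetric $d\times d$ matrix with a negative eigenvalue, and let $P_*\subset\mathbb R^d$ be a symmetric convex body. Set

$$q(z)=z^THz,\qquad N(g)=\max_{v\in P_*}g^Tv,\qquad \varphi=\tfrac12N^2,$$

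and fix a unit vector $e$ with $q(e)<0$. Steepest descent on $q/2$ in continuous time is the differential inclusion

$$\dot z\in-\partial\varphi(Hz). \tag{3.1}$$

Here $\partial\varphi(g)$ is $N(g)$ times the set of maximizers in the definition of $N(g)$. Solutions of (3.1) need not be unique. Let $W$ be the set of initial points of the solutions on $[0,\infty)$ along which $q$ remains nonnegative. It is a cone containing $0$.

**PROPOSITION 3.1.** *There is a constant $C$ such that*

$$|z|^2\le Cq(z)\quad\text{and}\quad q(z-z')\ge0\qquad\text{for all }z,z'\in\overline W. \tag{3.2}$$

*In particular, $\overline W$ has Lebesgue measure zero.*

*Proof.* Let $z(t)$ be a solution with $q(z(t))\ge0$ for all $t$. We have

$$\tfrac{d}{dt}q(z)=-2N(Hz)^2,\qquad |\dot z|\le CN(Hz),\qquad q(z)\le CN(Hz)^2.$$

Hence $|\dot z|\le-C\frac d{dt}\sqrt{q(z)}$ while $q(z)>0$. If $q(z)$ reaches $0$, then $z=0$ from that time on. So the curve has length at most $C\sqrt{q(z(0))}$. Its limit is $0$, because $\int N(Hz)^2dt<\infty$. This gives the first inequality.

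For two such solutions, the monotonicity of $\partial\varphi$ gives

$$\tfrac d{dt}q(z-z')=2(Hz-Hz')^T(\dot z-\dot z')\le0.$$

Since $q(z-z')\to0$, the second inequality follows. Both inequalities pass to the closure. The second shows that $\overline W$ meets each line parallel to $e$ at most once. □

Monotone quadratic forms are a classical tool in hyperbolic dynamics; see Wojtkowski (1985)[17]. For steps of finite length the computation acquires a second-order term, which is not small when two nearby points select different vertices. This is what makes the example of Appendix A possible.

## 4. Random Radius Trust-Region Algorithm

Fix $0<c_1<1$ and a Borel rule that selects an optimal vertex $v(x)$ in (2.1).

**Definition of the algorithm RRSLP.** Given $x_k\in M$, proceed as follows.

STEP 1. Compute $v_k=v(x_k)$ and $\chi_k=\chi(x_k)$. If $\chi_k=0$, stop. Otherwise set $\delta=\Delta$.

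STEP 2. Draw $\theta$ uniformly from $(0,1)$, independently of all earlier draws, and replace $\delta$ by $\theta\delta$.

STEP 3. If

$$f(R(x_k,\delta v_k))\le f(x_k)-c_1\delta\chi_k, \tag{4.1}$$

set $\delta_k=\delta$ and $x_{k+1}=R(x_k,\delta_kv_k)$. Otherwise go to STEP 2.

**REMARK 4.1.**

i) Inequality (4.1) is the usual comparison of actual and predicted reductions. One linear program is solved per iteration.

ii) The restart from $\Delta$ is taken from [6]. In contrast with [6], the contraction factor is not bounded away from zero.

iii) If the algorithm stops, we continue the sequence as a constant with zero radii. The iterates then form a Markov chain.

The variable $-\log\theta$ is exponential. So the trial radii of one iteration, continued indefinitely, form a Poisson process on $(0,\Delta)$ with intensity $d\delta/\delta$. The accepted radius is its largest point that satisfies (4.1).

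**PROPOSITION 4.1.** *For each compact $K\subset M$ there is $\kappa>0$ with the following properties. If $x_k\in K$ and $\chi_k>0$, then every $\delta\in(0,\kappa\chi_k]$ satisfies (4.1). Given $x_k$, the radius $\delta_k$ has a density bounded by $1/(\kappa\chi_k)$. In particular, with conditional probability at least $1/2$,*

$$f(x_{k+1})\le f(x_k)-\tfrac12c_1\kappa\chi_k^2. \tag{4.2}$$

*Proof.* On $K$ we have $f(R(x_k,\delta v_k))\le f(x_k)-\delta\chi_k+C\delta^2$. This gives the first assertion, with $\kappa$ chosen so that also $\kappa\chi\le\Delta$ on $K$.

Let $A$ be the set of radii satisfying (4.1). The density of $\delta_k$ is

$$\mathbf 1_A(\delta)\,\frac1\delta\,\exp\Big(-\int_{A\cap(\delta,\Delta)}\frac{dt}t\Big).$$

For $\delta\ge\kappa\chi_k$ it is at most $1/\delta$. For $\delta<\kappa\chi_k$ the exponential is at most $\delta/(\kappa\chi_k)$. This proves the bound. Hence $\delta_k\ge\kappa\chi_k/2$ with probability at least $1/2$. □

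The next proposition adapts the Fubini argument of [12].

**PROPOSITION 4.2.** *If the law of $x_0$ is absolutely continuous on $M$, then so is the law of every $x_k$.*

*Proof.* Assume that this holds for $x_k$. On the event $\chi_k>0$, the pair $(x_k,\delta_k)$ then has an absolutely continuous law. For a basis $I$, let $\Phi_\delta(x)=R(x,\delta v_I(x))$.

Fix $x$ with $v(x)=v_I(x)$. The Gram determinant of $D\Phi_\delta(x)$ is analytic in $\delta\in[0,\Delta]$ and equals $1$ at $\delta=0$. So it has finitely many zeros. By Fubini's theorem, the map $(x,\delta)\mapsto(\Phi_\delta(x),\delta)$ is a local diffeomorphism at almost every pair with $v(x)=v_I(x)$. Hence, for any null set $Z\subset M$, the pairs of this kind with $\Phi_\delta(x)\in Z$ form a null set. There are finitely many bases, so $\Pr(x_{k+1}\in Z)=0$. □

## 5. Global Convergence

We begin with the first-order statement.

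**PROPOSITION 5.1.** *Almost surely, every accumulation point of $\{x_k\}$ is a KKT point.*

*Proof.* Let $K\subset M$ be a compact set on which $\chi>0$. Suppose that it is visited infinitely often. By (4.2) and the conditional Borel-Cantelli lemma, $f$ then almost surely decreases infinitely often by a fixed amount. This is impossible, since $f(x_k)$ is nonincreasing and $f$ is bounded on $K$. The interiors of countably many such sets cover $\{\chi>0\}$. □

Now fix a nondegenerate KKT point $x_*$. Near $x_*$ we use the orthogonal projection onto $T_{x_*}\cong\mathbb R^d$ as a chart, and we normalize so that $x_*=0$ and $f(x_*)=0$. In this chart $\nabla f(x)=Hx+o(|x|)$, the polytope $P(x)$ tends to $P_*=P(x_*)$ as $x\to0$, and a step has the form $x+\delta v+O(\delta^2)$. The letters $c,C$ denote positive constants that may change from line to line. Near $0$,

$$c|x|\le\chi(x)\le C|x|,\qquad |f(x)|\le C\chi(x)^2. \tag{5.1}$$

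Write $f_k=f(x_k)$, and define

$$\sigma=\inf\{k:f_k<0\},\qquad u(x)=\Pr(\sigma=\infty\mid x_0=x).$$

If $\sigma<\infty$, then $x_*$ cannot be an accumulation point. By Lévy's zero-one law and the Markov property,

$$u(x_k)\to1\quad\text{almost surely on }\{\sigma=\infty\}. \tag{5.2}$$

**LEMMA 5.1.** *There are $r_0>0$ and $C_1\ge\kappa$ such that the following hold if $|x_0|\le r_0$ and $k<\sigma$.*

*i) $|x_k|\le C|x_0|$ and $\sum_{j<k}\delta_j\le C|x_0|$.*

*ii) If $\delta_k>C_1\chi_k$, then $f_{k+1}<0$.*

*iii) With conditional probability at least $1/2$, $f_{k+1}\le(1-c)f_k$.*

*Moreover, for any starting point, if $x_*$ is an accumulation point then $x_k\to x_*$.*

*Proof.* Let $x_k\neq0$ be near $0$, and suppose that $f_{k+1}\ge0$. By (4.1) and (5.1),

$$c_1\delta_k\chi_k\le f_k-f_{k+1}\le C\chi_k\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big).$$

Hence $\delta_k\le C(\sqrt{f_k}-\sqrt{f_{k+1}})\le C_1\chi_k$, and $|x_{k+1}-x_k|\le C\delta_k$. Summation and induction give i) and ii). Assertion iii) follows from (4.2) and (5.1).

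If $x_*$ is an accumulation point, then $\sigma=\infty$. Applying i) from iterates arbitrarily close to $0$ gives $x_k\to0$. □

From now until Theorem 5.4, $x_*$ is a nondegenerate saddle point, and $q$, $e$, $W$ are as in Section 3. By (3.2), there is $\varepsilon_0>0$ such that, near $0$,

$$\operatorname{dist}(x,W)\le\varepsilon_0|x|\quad\Longrightarrow\quad|x|^2\le Cf(x). \tag{5.3}$$

**THEOREM 5.1 (Local Uniform Escape).** *For every $\varepsilon>0$ there are $r,p>0$ such that $u(x)\le1-p$ whenever $0<|x|\le r$ and $\operatorname{dist}(x,W)\ge\varepsilon|x|$.*

*Proof.* We claim that there are $a\in(0,\kappa]$, an integer $K$, and $r>0$ with the following property. From any such $x$, every run of $K$ steps with $\delta_j\in[a\chi_j/2,\,a\chi_j]$ reaches $\{f<0\}$.

Suppose not. Then for each large $i$ there is a point $x^i$ with $0<|x^i|\le1/i$ and $\operatorname{dist}(x^i,W)\ge\varepsilon|x^i|$. From this point there is a run of $i^2$ steps that stays in $\{f\ge0\}$ and has $\delta_j/\chi_j\in[1/(2i),1/i]$.

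Divide the iterates of this run by $|x^i|$, and interpolate them linearly, giving step $j$ the duration $\delta_j/\chi_j$. We obtain a curve $z_i$ defined at least on $[0,i/2]$. By Lemma 5.1 i), these curves are uniformly bounded. The velocity on step $j$ is

$$\frac{\chi_j}{|x^i|}\big(v_j+O(\delta_j)\big),$$

so they are also uniformly Lipschitz.

On step $j$ we have $\nabla f(x_j)/|x^i|=Hz_i+o(1)$, and $P(x_j)\to P_*$, uniformly as $i\to\infty$. Therefore the distance from $(z_i,\dot z_i)$ to the graph of $z\mapsto-\partial\varphi(Hz)$ tends to zero uniformly. By the Arzelà-Ascoli theorem and Theorem B.1, a subsequence converges to a solution $z$ of (3.1) on $[0,\infty)$.

Since the runs stay in $\{f\ge0\}$, we have $q(z(t))\ge0$ for all $t$. So $z(0)\in W$. But $\operatorname{dist}(z(0),W)\ge\varepsilon$. This proves the claim.

Now consider an iteration $j<\sigma$, and take $r$ small enough that $C_1\chi_j\le\Delta$. With conditional probability $a/(2C_1)$, there is no trial radius in $(a\chi_j,C_1\chi_j]$ and there is at least one in $[a\chi_j/2,a\chi_j]$. On this event there are two possibilities.

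- A radius larger than $C_1\chi_j$ is accepted. Then $f_{j+1}<0$ by Lemma 5.1 ii).
- No such radius is accepted. Then $\delta_j\in[a\chi_j/2,a\chi_j]$ by Proposition 4.1.

Hence $\Pr(\sigma\le K)\ge(a/2C_1)^K$. □

By (5.2), a sequence that converges to $x_*$ must become tangent to the null cone $W$. It remains to exclude this. The noise in each step is one-dimensional, and it may itself be tangent to $W$. We treat linear constraints first.

**THEOREM 5.2.** *Let $h$ be affine, let the polyhedral norm be arbitrary, and let $x_*$ be a nondegenerate saddle point. Suppose that $x_0\in M$ and that $x_0-x_*$ lies in no hyperplane of $T_{x_*}$ spanned by vertices of $P(x_*)$. Then, almost surely, $x_*$ is not an accumulation point of $\{x_k\}$.*

Here the chart is global, $P(x)=P_*$, and $x_{k+1}=x_k+\delta_kv_k$. Let $\Lambda$ be the finite set of linear functionals of norm one whose kernels are spanned by vertices. Any set of vertices that does not span $\mathbb R^d$ lies in the kernel of some $\ell\in\Lambda$. The proof rests on the following lemma, which we establish after the theorem.

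**LEMMA 5.2.** *Let $h$ be affine. For every $\varepsilon\in(0,1]$ there are $r,p>0$ such that $u(x)\le1-p$ whenever $0<|x|\le r$ and $|\ell(x)|\ge\varepsilon|x|$ for all $\ell\in\Lambda$.*

*Proof of Theorem 5.2.* A step either leaves $\ell(x_k)$ unchanged or gives it an absolutely continuous conditional law. So almost surely $\ell(x_k)\ne0$ for all $k$ and all $\ell\in\Lambda$. By the Markov property, it suffices to prove that $u(x_0)=0$ when, in addition, $x_0$ is close to $0$.

Define

$$Y_k=\sum_{\ell\in\Lambda}\frac{f_k^{1/4}}{|\ell(x_k)|^{1/2}}\quad\text{for }k<\sigma,\qquad Y_k=0\quad\text{for }k\ge\sigma.$$

Let $k<\sigma$, and consider the term of index $\ell$.

If $\ell(v_k)=0$, its denominator does not change. By Lemma 5.1 iii), the term is multiplied in conditional expectation by at most a constant $\gamma<1$.

If $\ell(v_k)\ne0$, then $\ell(x_{k+1})$ has a conditional density bounded by $C/\chi_k$. This follows from Proposition 4.1, since there are finitely many vertices. Hence the conditional expectation of $|\ell(x_{k+1})|^{-1/2}$ is at most $C\chi_k^{-1/2}$. The new numerator is at most $f_k^{1/4}\le C\chi_k^{1/2}$. So the new term has conditional expectation at most $C$.

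It follows that $\mathbb EY_{k+1}\le\gamma\,\mathbb EY_k+C$. By Fatou's lemma,

$$\liminf_kY_k<\infty\quad\text{almost surely.} \tag{5.4}$$

On $\{\sigma=\infty\}$ the iterates stay in a small ball that contains no other KKT point. So $x_k\to0$ almost surely on this event, by Proposition 5.1. By (5.2), Theorem 5.1, and (5.3), we have $|x_k|^2\le Cf_k$ for large $k$. By (5.2) and Lemma 5.2, we have $\min_\ell|\ell(x_k)|/|x_k|\to0$. Thus $Y_k\to\infty$ almost surely on $\{\sigma=\infty\}$. By (5.4), this event has probability zero. □

*Proof of Lemma 5.2.* Start from $x_0=x$ with $f(x)\ge0$, and put $\rho=|x|$. Let $\tau$ be the first $k$ with $|x_k|\le\varepsilon\rho/2$.

For $k<\min(\tau,\sigma)$ we have $\chi_k\ge c\varepsilon\rho$. So, with conditional probability at least $1/2$, step $k$ decreases $f$ by at least $c\varepsilon^2\rho^2$. Since $f_0\le C\rho^2$, the expectation of $\min(\tau,\sigma)$ is at most $C/\varepsilon^2$. We can therefore choose $K=K(\varepsilon)$ such that

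$$\Pr(\min(\tau,\sigma)>K)\le1/4. \tag{5.5}$$

If $\tau<\sigma$ and $\tau$ is finite, then $v_0,\dots,v_{\tau-1}$ span $\mathbb R^d$. Otherwise some $\ell\in\Lambda$ would vanish on all of them, and we would have $|x_\tau|\ge|\ell(x_\tau)|=|\ell(x)|\ge\varepsilon\rho$.

Fix $k\le K$ and a spanning list of $k$ vertices. Consider the event that $\tau=k<\sigma$ and that this list is the one used. On this event, $(\delta_0,\dots,\delta_{k-1})$ lies in $[0,C\rho]^k$ and has a density bounded by $(C/\varepsilon\rho)^k$. Moreover, $x_k=x+\sum_j\delta_jv_j$ is a surjective affine function of this vector. Summing over the finitely many lists, we obtain, for every Borel set $Z$,

$$\Pr(\tau\le K,\ \tau<\sigma,\ x_\tau\in Z)\le C(\varepsilon)\,\rho^{-d}\operatorname{vol}(Z). \tag{5.6}$$

Take $Z=\{y:|y|\le\rho,\ \operatorname{dist}(y,W)\le\varepsilon'|y|\}$. Since $\overline W$ is a null cone, the right side of (5.6) is at most $1/4$ for some $\varepsilon'>0$ independent of $\rho$.

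By (5.5) and (5.6), with probability at least $1/2$, either $\sigma\le K$, or $\tau$ is finite and $x_\tau\notin Z$. In the second case Theorem 5.1, with $\varepsilon'$, applies at $x_\tau$ when $r$ is small. □

**REMARK 5.1.** For greedy coordinate descent, the condition of Theorem 5.2 is that $x_0$ differ from $x_*$ in every coordinate. It cannot be dropped. For $f(x)=x_1^2-x_2^2$, iterates that start on the first axis stay on it and converge to the saddle point.

On a curved feasible set, no linear functional is exactly preserved by the steps. We compare two runs of the algorithm instead.

**THEOREM 5.3.** *Assume H.1–H.3, and let $w$ satisfy the conclusion of Proposition 2.1. Then, for almost every $x_0\in M$, almost surely no nondegenerate saddle point is an accumulation point of $\{x_k\}$.*

**LEMMA 5.3.** *Assume (G1) and (G2) at $x_*$. There are $r,p>0$ such that*

$$u(x)+u(x')\le2-p$$

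*whenever $|x|,|x'|\le r$, $x'=x+te$ with $t>0$, and each function of $\mathcal M$ has the same nonzero sign at $x$ and at $x'$.*

*Proof of Theorem 5.3.* Fix a nondegenerate saddle point, and let $B=\{x:|x|\le r,\ u(x)>1-p/2\}$.

We have $\nabla m_{I,j}(0)=-Hb_{I,j}(0)\neq0$. So, for small $r$, the zero sets of the functions of $\mathcal M$ are null. Outside these sets, Lemma 5.3 shows that each line parallel to $e$ contains at most one point of $B$ for each sign pattern. Hence $B$ is null.

Give $x_0$ a law with a positive density on $M$. By Proposition 4.2, almost surely no iterate belongs to $B$. On the event that $x_*$ is an accumulation point, Lemma 5.1 and (5.2) show that $x_k\in B$ for all large $k$, almost surely. So this event has probability zero. There are countably many nondegenerate saddle points, and Fubini's theorem completes the proof. □

*Proof of Lemma 5.3.* We choose a small $\eta>0$, then $\varepsilon$, and finally $r$. The constants $c,C$ below do not depend on these choices.

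For $I\in\mathcal I$, let $S_I(y,\delta)$ be the expression of $R(y,\delta v_I(y))$ in the chart. It is analytic near $(0,0)$, and $S_I(y,0)=y$. Hence

$$|S_I(y',\delta)-S_I(y,\delta)-(y'-y)|\le C\delta|y'-y|. \tag{5.7}$$

Run the algorithm from $x$ and from $x'$, using the same trial radii in both runs at each iteration. Let $\tau$ be the first $k$ such that

$$f(x_k)<0,\qquad\text{or}\qquad f(x'_k)<0,\qquad\text{or}\qquad f(x_k)\le(t/\eta)^2.$$

Call a step *matched* if both runs use the same basis and accept the same radius. Suppose that all steps before $k$ are matched and that $f(x_k),f(x_k')\ge0$. Then (5.7) and Lemma 5.1 i) give

$$|x'_k-x_k-te|\le Crt. \tag{5.8}$$

For $k<\tau$, (5.1) also gives $t\le C\eta\chi_k$, where $\chi_k=\chi(x_k)$.

Say that the comparison *fails* at step $k<\tau$ if $k$ is the first unmatched step and both new iterates satisfy $f\ge0$. This can happen in two ways.

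*Different bases.* By (2.2), this does not occur at $k=0$. For $k\ge1$, (2.2) and (5.8) show that it requires $|m(x_k)|\le Ct$ for some $m\in\mathcal M$.

Now $x_k=S_I(x_{k-1},\delta_{k-1})$ with $\delta_{k-1}\le C_1\chi_{k-1}$. By (G2), the derivative of $\delta\mapsto m(S_I(x_{k-1},\delta))$ is bounded away from zero on this range. So $\delta_{k-1}$ must belong to one of a bounded number of intervals of length $Ct$. By Proposition 4.1, the conditional probability of this event, given the history up to $x_{k-1}$, is at most $Ct/\chi_{k-1}$.

*The same basis $I$ and different radii.* In this case some trial radius $\delta$ is the accepted radius of one run and is rejected by the other. For small $\eta$, the ratio $\chi(x'_k)/\chi_k$ lies in $[1/2,2]$. So Proposition 4.1 and Lemma 5.1 ii) give

$$\kappa\chi_k/2\le\delta\le2C_1\chi_k. \tag{5.9}$$

Put $\chi_I(y)=-\nabla f(y)^Tv_I(y)$ and

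$$F(y,\delta)=\frac{f(S_I(y,\delta))-f(y)}{\delta}+c_1\chi_I(y).$$

By H.1, $F$ extends to a $C^1$ function near $(0,0)$, with $F(y,0)=-(1-c_1)\chi_I(y)$. The test (4.1) reads $F\le0$. Since its outcome differs at $x_k$ and $x_k'$, we have

$$|F(x_k,\delta)|\le Ct. \tag{5.10}$$

Suppose that some $\delta$ satisfies (5.9) and (5.10). For small $\eta$,

$$F(x_k,\delta)-F(x_k,0)\ge\tfrac12(1-c_1)\chi_k\ge c\delta.$$

So $\partial_\delta F\ge c$ at some point within distance $Cr$ of $(0,0)$. For small $r$, continuity gives $\partial_\delta F\ge c/2$ at all such points. Therefore the radii that satisfy (5.9) and (5.10) lie in an interval of length $Ct$ above $\kappa\chi_k/2$. The conditional probability that this interval contains a trial radius is at most $Ct/\chi_k$.

Adding the two cases and using (5.1), we obtain

$$\Pr(\text{failure})\le Ct\;\mathbb E\sum_{k<\tau}f(x_k)^{-1/2}.$$

By Lemma 5.1 iii), for each integer $i\ge0$, the expected number of indices $k<\tau$ with

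$$2^i(t/\eta)^2<f(x_k)\le2^{i+1}(t/\eta)^2$$

is bounded by a constant. Hence $\tau$ is almost surely finite, and $\Pr(\text{failure})\le C\eta$. Fix $\eta$ so that this is at most $1/2$.

Suppose that there is no failure. Then either one run has reached $\{f<0\}$ at time $\tau$, or (5.8) holds at $k=\tau$ and $f(x_\tau)\le(t/\eta)^2$. In the second case we claim that, for a suitable $\varepsilon\le\varepsilon_0$, one of the points $y\in\{x_\tau,x'_\tau\}$ satisfies $\operatorname{dist}(y,W)>\varepsilon|y|$.

If not, (5.3) and (5.8) give $|x_\tau|,|x'_\tau|\le Ct/\eta$. There are then $z,z'\in\overline W$ with

$$|z'-z-te|\le C(r+\varepsilon/\eta)\,t.$$

For small $\varepsilon$ and $r$ this implies $q(z'-z)<0$, which contradicts (3.2). This proves the claim.

Let $p'$ be the constant of Theorem 5.1 for this $\varepsilon$, and decrease $r$ so that the theorem applies at time $\tau$. With probability at least $p'/2$, one of the two runs reaches $\{f<0\}$. Thus $(1-u(x))+(1-u(x'))\ge p'/2$. □

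We can now state the global result.

**THEOREM 5.4.** *Assume H.1–H.3, and assume that*

*1) the sets $\{x\in M:f(x)\le\beta\}$ are compact,*

*2) all KKT points are nondegenerate, and*

*3) either $h$ is affine, or $w$ lies outside the null set of Proposition 2.1.*

*Then, for almost every $x_0\in M$, the sequence generated by RRSLP converges almost surely to a strict local minimizer of (EQCP) at which the second-order sufficient condition holds.*

*Proof.* By 1), the sequence has an accumulation point $x_*$. Almost surely it is a KKT point, by Proposition 5.1. By 2) and Lemma 5.1, the whole sequence converges to $x_*$. By Theorem 5.2 or Theorem 5.3, for almost every $x_0$ the limit is almost surely not a saddle point. So $H$ is positive definite. □

## 6. Concluding Remarks

The random radius plays two roles. It occasionally produces a run of short steps, which follows the inclusion (3.1) and inherits its monotonicity. It also has a bounded density, which prevents the iterates from staying close to the thin cone $W$. The results apply to sign descent and greedy coordinate descent with this backtracking rule, and to feasible SLP with box move limits in generic proportions.

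The theory has the following limits.

- The probability in Theorem 5.1 is obtained by compactness, and we give no bound on the time needed to leave a saddle point.
- Degenerate saddle points and non-polyhedral norms are not covered.
- For nonlinear constraints, we do not know whether the condition on the weights can be removed.
- The iterates are feasible. We have not treated the infeasible steps of [6] and [15], for which the acceptance test involves a nonsmooth merit function.

## 7. Appendix A

We show that Theorems 5.2 and 5.3 fail for the deterministic rule.

**PROPOSITION 7.1.** *Let $0<c_1<1/2$ and $\Delta>0$, and replace the random factor in STEP 2 by $\theta=1/2$. There are a quadratic $f$, a linear $h$, and a nonempty open subset of $M$ from which the algorithm with the $\ell_\infty$ norm converges to a nondegenerate saddle point. This remains true for all weights sufficiently close to $1$.*

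*Proof.* We work in $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, with $H=\operatorname{diag}(1,1,1,-1)$ and $f=q/2$. Indices $j$ are taken modulo $3$.

Let $y_0,y_1,y_2$ be unit vectors of the first plane at mutual angles $2\pi/3$, and let $t_j$ be a unit vector of that plane orthogonal to $y_j$. Choose $\rho=2^{-i}$, $i\ge1$, so small that

$$1<\frac{2(1-c_1)(1+\rho/2)}{1+\rho+\rho^2}<2, \tag{7.1}$$

and put $p_j=y_j-\rho y_{j+1}$. Then $Hy_j=y_j$ and $q(p_j)=1+\rho+\rho^2$. Also

$$y_j^Tp_j=1+\rho/2>|y_j^Tp_k|\qquad\text{for }k\ne j. \tag{7.2}$$

In the second plane, let $b_0=(1,0)$, $b_1=(10/3,1)$, and $b_2=(5/4,3/4)$. Set

$$A_j=\alpha_jt_jt_j^T+b_jb_j^T,\qquad(\alpha_0,\alpha_1,\alpha_2)=(1,\tfrac23,1).$$

We have

$$(I-A_2H)(I-A_1H)(I-A_0H)=0. \tag{7.3}$$

Indeed, the three factors, applied in turn, map the first plane onto the line through $y_0$, then onto the line through $y_0-y_1$, then to $0$. They map the second plane onto the line through $(0,1)$, then onto the line through $(10/3,2)$, then to $0$.

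Define

$$N_j(g)=p_j^Tg+\frac{g^TA_jg}{2\,y_j^Tg}.$$

This function is convex and positively homogeneous on the half-space $y_j^Tg>0$. Since $A_jy_j=0$, its gradient at $y_j$ is $p_j$ and its Hessian there is $A_j$.

Let $B_j$ be a small closed ball around $y_j$. Let $Q$ be the convex hull of the sets $\pm\nabla N_j(B_j)$ and a small ball around $0$. By convexity and (7.2), for $g\in B_j$ the only maximizer of $g^Tv$ over $Q$ is $\nabla N_j(g)$.

The maps $G_j(y)=(y-\nabla N_j(Hy))/\rho$ satisfy $G_j(y_j)=y_{j+1}$. By (7.3), the derivative of $G_2\circ G_1\circ G_0$ at $y_0$ is zero. So this composition maps any sufficiently small closed ball $U$ around $y_0$ into the concentric ball of half the radius. Fix such a ball, small enough that the three points $y$ visited from $U$ satisfy $Hy\in\operatorname{int}B_j$.

Now use as trust region any symmetric polytope $Q'$ sufficiently close to $Q$. By compactness, the maximizers of $g^Tv$ over $Q'$ are uniformly close to $\nabla N_j(g)$ for $g\in B_j$.

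Consider a point $\lambda y$, where $\lambda$ is one of the trial radii $\Delta/2,\Delta/4,\dots$ and $y$ is near $y_j$. Let $v$ maximize $y^THv$ over $Q'$. The direction is $-v$, and the test (4.1) reads

$$\delta\le\lambda\,\frac{2(1-c_1)\,y^THv}{q(v)}.$$

By (7.1), for $U$ small and $Q'$ close to $Q$, the accepted radius is exactly $\lambda$. The next iterate is $\rho\lambda\tilde y$ with $\tilde y$ close to $G_j(y)$, and $\rho\lambda$ is again a trial radius. Hence three iterations map $\lambda U$ into $\rho^3\lambda U$. The iterates converge to $0$ from every point of $\lambda U$.

Finally, write $Q'=\{z:|a_j^Tz|\le1,\ j=1,\dots,n\}$. The map $z\mapsto(a_j^Tz)_j$ identifies $\mathbb R^4$ with a subspace $M$ of $\mathbb R^n$, and $Q'$ with the section of the $\ell_\infty$ ball by $M$. Choose a linear $h$ with kernel $M$, and extend $f$ to a quadratic on $\mathbb R^n$. A small change of the weights keeps the section close to $Q$. □

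## 8. Appendix B

**THEOREM B.1** (Aubin and Cellina (1984)[1], Section 1.4). *Let $\mathcal F$ be a set-valued map on $\mathbb R^d$ with closed graph and nonempty convex values, bounded on bounded sets. Let $z_i$ be uniformly Lipschitz curves that converge uniformly to $z$ on $[0,T]$. Suppose that the distance from $(z_i(t),\dot z_i(t))$ to the graph of $\mathcal F$ tends to zero uniformly for almost all $t$. Then $\dot z\in\mathcal F(z)$ almost everywhere.*

**THEOREM B.2** (Lévy; see Durrett (2019)[5], Chapter 4). *Let $\{\mathcal G_k\}$ be a filtration.*

*i) (Zero-one law.) If $E$ belongs to the $\sigma$-field that it generates, then $\Pr(E\mid\mathcal G_k)\to\mathbf 1_E$ almost surely.*

*ii) (Conditional Borel-Cantelli lemma.) If $E_k\in\mathcal G_k$, then almost surely infinitely many $E_k$ occur if and only if $\sum_k\Pr(E_{k+1}\mid\mathcal G_k)=\infty$.*
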